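# Decoding Polar Codes with Lower Latency than Simplified Successive Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $P$ processing elements, simplified successive-cancellation (SSC) decoding of a length-$N$ polar code designed for a fixed error probability is known to take $O(N^{1-1/\mu}+\frac NP\log\log\frac NP)$ time steps, where $\mu$ is an upper bound on the scaling exponent. We lower the first term without changing the code.

First, on every binary memoryless symmetric channel and for every design error probability $p_e\ge N2^{-\sqrt N}$, adding syndrome checks to SSC leaves its output unchanged and gives expected latency $O((N/\log\frac N{p_e})^{1-1/\mu}+\frac NP\log\log\frac NP)$. As in earlier work, only soft operations count against $P$. For polar codes of fixed rate below capacity, the first term becomes $N^{(1-1/\mu)/2}$.

Second, on every such channel with capacity in $(0,1)$, the fully-parallel version of this decoder beats the actual latency of SSC by a factor $\Omega((\log\frac N{p_e})^{1+1/\mu})$ in expectation. For fixed $p_e$, a time-out gives the same gain in the worst case.

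Third, on the binary erasure channel with $p_e>1/N$, a different decoder has worst-case latency $O((N/\sqrt P)^{1-1/\mu}+\frac NP\log\log N)$ for $P\le N/2$, at the price of more memory. For $P=N/2$, this halves the exponent, from $0.726$ to $0.363$.

## I. Introduction

Polar codes [1] achieve the capacity $I(W)$ of any binary memoryless symmetric (BMS) channel $W$ under successive-cancellation (SC) decoding. At a fixed rate below capacity, their error probability is about $2^{-\sqrt N}$, where $N$ is the block length [2]. At a fixed error probability, their gap to capacity is $O(N^{-1/\mu})$, where $\mu$ is an upper bound on the *scaling exponent* [3], [4]. One may take $\mu=4.714$ for all BMS channels and $\mu=3.639$ for the binary erasure channel (BEC) [4]. The former value is lowered to $4.63$ in [5].

SC decoding is sequential, so its latency is at least linear in $N$. The simplified SC (SSC) decoder [6] skips the subtrees whose bits are all frozen or all unfrozen. Mondelli *et al.* [7] proved that its fully-parallel latency is $O(N^{1-1/\mu})$. Hashemi, Mondelli, Fazeli, Vardy, Cioffi, and Goldsmith [8] treated $P$ processing elements (PEs). For a fixed design error probability $p_e$, any $\epsilon>0$, and large $N$, they obtained the bound

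$$
c\,N^{1-1/\mu}+(2+\epsilon)\frac NP\log\log\frac NP. \tag{1}
$$

All logarithms are to base 2. Log-logarithmic complexity per bit had been shown earlier for a pruned variant of polar codes [9]. Peng *et al.* [10] extended the operation count of SSC to smaller error probabilities. Their bound reaches error $2^{-N^\beta}$ with about $2\beta N\log N$ operations.

A decoder can also prune according to the received word. Yoo and Park [11] skip a subtree whenever its hard decisions pass a syndrome check, and related decoders appear in [12]–[14]. These works report gains at finite length. We know of no asymptotic latency analysis for them.

This paper improves (1) for the same codes. Put $\Lambda=\log(N/p_e)$, and suppose $\Lambda\le\sqrt N$ and $P\le N/2$.

- **Every BMS channel.** SSC with syndrome checks has *expected* latency at most $c(N/\Lambda)^{1-1/\mu}+\frac NP(2\log\log\frac NP+c)$. For $p_e=2^{-N^\beta}$ with $\beta<1/2$, the exponent falls to $(1-\beta)(1-1/\mu)$. The expected number of soft operations stays below $2N\log\log N+O(N)$.
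- **Comparison with SSC itself.** If $0<I(W)<1$ and $P=N/2$, the expected latency is smaller than the actual latency of SSC by a factor $\Omega(\Lambda^{1+1/\mu})$. For fixed $p_e$, a time-out makes this a worst-case guarantee.
- **The BEC.** For $p_e>1/N$, the first term of (1) can be replaced by $c(N/\sqrt P)^{1-1/\mu}$ in the *worst case*. This costs more memory and a larger constant in the second term.

The syndrome-check rule is due to [11], and our contribution is its analysis. The erasure decoder applies the classical look-ahead idea for linear recurrences [15] to subtrees of the decoding tree. Linearity of polar erasure decoding is also used, for maximum-likelihood decoding, in [16], [17].

Section II fixes the codes, decoders, and latency model. Section III states and proves the results, Section IV evaluates the exponents, and Section V concludes. Three lemmas are proved in the Appendix.

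## II. Polar Coding Preliminaries

### A. Polar Codes

For a BMS channel $V$, let $Z(V)$ be its Bhattacharyya parameter and let $H(V)=1-I(V)$. One polarization step produces a worse channel $V^0$ and a better channel $V^1$. With $z=Z(V)$ and $H=H(V)$, the following facts are standard [1], [18, Ch. 4]:

$$
Z(V^1)=z^2,\qquad z\sqrt{2-z^2}\le Z(V^0)\le 2z-z^2, \tag{2}
$$

$$
H(V^0)+H(V^1)=2H,\qquad H^2\le H(V^1)\le H,\qquad z^2\le H\le z. \tag{3}
$$

By (2), the parameter $z'$ of either child satisfies the first two relations below, and the worse child also satisfies the third:

$$
z^2\le z'\le 2z,\qquad (1-z)^2\le 1-z'\le 2(1-z),\qquad 1-Z(V^0)\le4(1-z)^2. \tag{4}
$$

For a binary string $v$, let $W_v$ be obtained from $W$ by applying the steps listed in $v$. Write

$$
Z_v=Z(W_v),\qquad H_v=H(W_v),\qquad \phi_v=Z_v(1-Z_v),\qquad X_v=\log(1/Z_v).
$$

Let $N=2^n$ with $n\ge2$. The strings of length at most $n$ are the nodes of the decoding tree. Node $v$ has *depth* $|v|$, *level* $s_v=n-|v|$, and *size* $M_v=2^{s_v}$.

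**Definition 1 (Polar code construction [7], [8]).** For $p_e\in(0,1)$, the code $\mathcal C_{\rm polar}(p_e,W,N)$ carries information on the leaves with $Z_v<p_e/N$. All other leaves are frozen to zero.

Thus the information leaves are those with $X_v>\Lambda$, where $\Lambda=\log(N/p_e)>n$.

**Definition 2 (Upper bound on the scaling exponent).** Let $\mathcal W$ be a family of BMS channels closed under both polarization steps. A number $\mu\ge3$ is *admissible* for $\mathcal W$ if there are $a<1-1/\mu$ and $c_0$ such that

$$
\sum_{|v|=k}\phi_v\le c_0\,2^{ak}\qquad\text{for all }W\in\mathcal W\text{ and }k\ge0. \tag{5}
$$

Every $\mu$ allowed in [8] is admissible. That paper requires a function $h:[0,1]\to[0,1]$, vanishing exactly at $0$ and $1$, with

$$
\sup\frac{h(z^2)+h(y)}{2h(z)}<2^{-1/\mu},
$$

where $z\in(0,1)$ and $y$ ranges over the interval for $Z(V^0)$ in (2). For the BEC, only $y=2z-z^2$ is needed. Such a $\mu$ exceeds $3$ by [3]. Lemma 1 and Remark 2 of [7] state that the fraction of depth-$k$ nodes with $Z_v\in[2^{-2k},1-2^{-2k}]$ is then $O(2^{-k/\mu})$, uniformly in $W$. Since the condition on $h$ is strict, this also holds for a slightly smaller $\mu$, which gives (5).

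In particular, $4.714$ is admissible for all BMS channels, and $3.639$ is admissible for all BECs [4]. Any sharper estimate of the form (5) can be substituted below.

### B. Successive-Cancellation Decoding

Each node has a constituent code $C_v$. At a leaf it is $\{0\}$ or $\mathbb F_2$. At any other node,

$$
C_v=\{(x'\oplus x'',x''):x'\in C_{v0},\ x''\in C_{v1}\}.
$$

An internal node receives a vector $\alpha=(\alpha',\alpha'')$ of log-likelihood ratios (LLRs), split into halves. It proceeds as follows, with all operations taken entrywise.

1. It sends $f(\alpha',\alpha'')=2\operatorname{arctanh}(\tanh\frac{\alpha'}2\tanh\frac{\alpha''}2)$ to $v0$ and receives a word $x'$.
2. It sends $g(\alpha',\alpha'',x')=\alpha''+(1-2x')\alpha'$ to $v1$ and receives a word $x''$.
3. It returns $(x'\oplus x'',x'')$.

We set $\infty-\infty=0$. A frozen leaf returns $0$. An information leaf returns $\operatorname{hd}(\alpha)$, where the hard decision $\operatorname{hd}$ maps positive entries to $0$ and all others to $1$.

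### C. Simplified Successive-Cancellation Decoding

A node is *Rate-0* if all its leaves are frozen, *Rate-1* if none is, and *mixed* otherwise. SSC returns the zero word at a Rate-0 node and $\operatorname{hd}(\alpha)$ at a Rate-1 node. It *expands* each mixed node, meaning that it runs the three steps above.

We use the latency model of [8]. A PE evaluates one entry of $f$ or $g$ per time step, and fixed networks of bit operations do not occupy PEs. Expanding $v$ therefore costs $2\lceil M_v/(2P)\rceil$ steps. If $T$ is the number of mixed nodes, the fully-parallel latency of SSC is

$$
\mathcal L^*_{\rm SSC}=2T,
$$

and no value of $P$ gives less.

Let $x^v\in C_v$ be the transmitted word at $v$. Let $\alpha^v$ be the input that $v$ receives in SC decoding when all earlier words are replaced by the correct ones, and put $\lambda^v_i=(1-2x^v_i)\alpha^v_i$. Call $v$ *clean* if all entries of $\lambda^v$ are positive. Each entry is distributed as the LLR of $W_v$ on input $0$, so $\mathbb E\,e^{-\lambda^v_i/2}=Z_v$. By Markov's inequality and the union bound,

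$$
\mathbb P(v\text{ is not clean})\le\min\{1,M_vZ_v\}. \tag{6}
$$

If $\lambda^v=(\lambda',\lambda'')$, then $\lambda^{v0}=f(\lambda',\lambda'')$ and $\lambda^{v1}=\lambda'+\lambda''$. Hence a node is clean exactly when both its children are.

Let $\mathcal G$ be the event that all information leaves are clean. On $\mathcal G$, every Rate-1 node is clean. By induction along the traversal, every node visited by SSC then receives $\alpha^v$ and returns $x^v$.

### D. Syndrome-Check Pruning

The *checked decoder* is SSC with the rule of [11]. On reaching a mixed node $v$, it tests whether $\alpha$ has no zero entry and $\operatorname{hd}(\alpha)\in C_v$. If so, it returns $\operatorname{hd}(\alpha)$. Otherwise it expands $v$.

Its output always equals that of SSC (cf. [14, Lemma 1]). To see this, suppose that the test succeeds with $\operatorname{hd}(\alpha)=(x'\oplus x'',x'')$. Then $f(\alpha',\alpha'')$ has no zero entry and has hard decision $x'\in C_{v0}$. By induction on the level, SSC returns $x'$ at $v0$. The two summands of $g$ now have equal signs, so the same argument gives $x''$ at $v1$.

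A test at level $s$ needs $s$ layers of XOR gates to invert the polar transform. It then takes the OR of at most $2^{s+1}$ bits, namely the frozen coordinates and the zero indicators. These are bit operations and occupy no PE, but we charge their full depth of $2s+1$ time steps. Assigning each test below the root to the parent node, we obtain

$$
\mathcal L_{\rm chk}\le 2n+1+\sum_{v\text{ expanded}}\Big(\frac{M_v}P+4s_v\Big). \tag{7}
$$

On $\mathcal G$, a clean node passes its test and is not expanded.

## III. Latency Below That of SSC Decoding with Limited Parallelism

Throughout, $1\le P\le N/2$, the number $\mu$ is admissible for $\mathcal W$, and $W\in\mathcal W$. The code is $\mathcal C_{\rm polar}(p_e,W,N)$ unless stated otherwise, and it is used over $W$. Constants may always depend on $\mu$, $a$, and $c_0$.

**Theorem 1 (Expected latency on BMS channels).** If $\Lambda=\log(N/p_e)\le\sqrt N$, then

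$$
\mathbb E\,\mathcal L_{\rm chk}\le c\Big(\frac N\Lambda\Big)^{1-1/\mu}+\frac NP\Big(2\log\log\frac NP+c\Big), \tag{8}
$$

where $c$ does not depend on $N$, $P$, $p_e$, or $W$.

**Corollary 1 (Fixed rate).** Fix $0<R<I(W)$, and place information on $\lfloor RN\rfloor$ leaves with the smallest Bhattacharyya parameters. For all large $N$, the bound (8) holds with first term $c\,N^{(1-1/\mu)/2}$.

**Theorem 2 (Gain over the actual SSC latency).** Let $0<I(W)<1$. There are $c$ and $N_0$, depending on $W$, such that for $N\ge N_0$ and $\Lambda\le\sqrt N$,

$$
\mathbb E\,\mathcal L_{\rm chk}\le c\,\frac{\mathcal L^*_{\rm SSC}}{\Lambda^{1+1/\mu}}+\frac NP\,(2\log\log N+c), \tag{9}
$$

$$
\mathcal L^*_{\rm SSC}\ge \frac1c\max\Big\{N^{0.58},\ \frac{\Lambda^2}{(\log\Lambda)^3}\Big\}. \tag{10}
$$

For $P=N/2$, the last term of (9) can be omitted. If $p_e$ is fixed and $c,N_0$ may depend on it, the decoder can be stopped after the number of steps on the right of (9), and its error probability remains at most $p_e$.

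**Theorem 3 (Worst-case latency on the BEC).** Let $\mathcal W$ be the family of BECs, and let $1/N<p_e<1$. There is a decoder that performs at most $P$ two-input Boolean operations per time step, outputs the transmitted codeword with probability at least $1-p_e$, and always stops within

$$
c\Big(\frac N{\sqrt P}\Big)^{1-1/\mu}+c\,\frac NP\log\log N \tag{11}
$$

steps. The constant $c$ does not depend on $N$, $P$, $p_e$, or $W$.

For fixed $p_e$, the factor $\Lambda$ in (8) is only logarithmic and could be absorbed by the strict inequality in Definition 2. Theorem 2 shows that there is a real gain in this case too, because it compares the two decoders directly. For $p_e=2^{-N^\beta}$ with $0<\beta<1/2$, the rate still tends to capacity [2], and the gain is polynomial. In (11), the second term dominates up to $P=N^{2/(\mu+1)}$, compared with about $P=N^{1/\mu}$ in (1).

The idea behind Theorems 1 and 2 is that most mixed nodes are clean. A node much smaller than $\Lambda$ is either Rate-0 or very likely to be clean, so the checked decoder effectively stops at size $\Lambda$. On the BEC we stop at size $\sqrt P$ instead, by replacing each subtree of that size with one matrix–vector product.

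Increasing $a$ if necessary, assume $a\ge3/5$. Set

$$
\sigma=1-\frac1\mu,\qquad \gamma=\min\Big\{\frac{\sigma-a}9,\frac1{4\mu}\Big\}\le\frac1{12},
$$

$$
S_k(\delta)=\sum_{|v|=k}\phi_v^\delta,\qquad Q_k=\sum_{|v|=k}H_v(1-H_v).
$$

The letter $C$ denotes a constant that may change from line to line. We need three lemmas, whose proofs are in the Appendix. The use of $S_k$ and $Q_k$ to measure polarization follows [3], [4].

**Lemma 1 (Unpolarized channels).** Fix $\delta\in(0,1/2]$. Then

(a) $S_k(\delta)\le C2^{ak}$ for all $k$, uniformly over $\mathcal W$.

If $0<I(W)<1$, the following also hold for all $k,j\ge0$, with $C$ and $\eta>0$ depending on $W$:

(b) $Q_{k+1}\ge\frac32Q_k>0$ and $S_k(\delta)\le CQ_k$;

(c) at least $Q_k/4$ nodes of depth $k$ have $\phi_v\ge\eta$;

(d) $S_{k+j}(\delta)\le C2^{(a+2\delta)j}Q_k$.

**Lemma 2 (Time to polarize).** Let $v_0,v_1,\ldots$ be a uniformly random infinite path from the root. Let $\tau$ be the first $k$ with $\min\{Z_{v_k},1-Z_{v_k}\}\le N^{-3}$. Then $\mathbb E\tau\le2\log n+C$, uniformly over $\mathcal W$.

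**Lemma 3 (Mixed nodes and errors).** The following hold uniformly in $W$ and $p_e$.

(a) If $v$ is not Rate-0, then $Z_v<2^{-\Lambda/M_v}$ and $1-Z_v\ge1/(2M_v)$.

(b) Generations $0,\ldots,j$ of any subtree contain at most $C2^{2\gamma\Lambda}2^{aj}$ mixed nodes.

(c) $\mathbb P(\mathcal G^c)\le\min\{p_e,\ C2^{-3\gamma\Lambda}\}$.

(d) If $p_e>1/N$, then $B:=\sum_{v\text{ mixed}}M_v\le N(2\log n+C)$.

### Proof of Theorem 1

Let $q_v=0$ if $v$ is Rate-0, and let $q_v=\min\{1,M_vZ_v\}$ otherwise. By (6), the probability that $\mathcal G$ holds and $v$ is expanded is at most $q_v$. Put $A=\sum_v s_vq_v$. Outside $\mathcal G$, we bound (7) by summing over all mixed nodes. This gives

$$
\mathbb E\,\mathcal L_{\rm chk}\le2n+1+4A+\frac1P\sum_vM_vq_v+\mathbb P(\mathcal G^c)\Big(\frac{nN}P+4nT\Big).
$$

*Terms that depend on $P$.* Along the random path of Lemma 2,

$$
\sum_vM_vq_v=N\,\mathbb E\sum_{k=0}^nq_{v_k}.
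$$

Suppose $\tau\le k\le n$. By (4), the product $M_vZ_v$ does not increase along a path. So if $Z_{v_\tau}\le N^{-3}$, then $q_{v_k}\le N^{-2}$. If instead $1-Z_{v_\tau}\le N^{-3}$, then $v_\tau$ is Rate-0 by Lemma 3(a), and $q_{v_k}=0$. Hence $\sum_vM_vq_v\le N(\mathbb E\tau+1)$.

Lemma 3(c) and $n<\Lambda$ give $n\,\mathbb P(\mathcal G^c)\le C$. With Lemma 2, we obtain

$$
\mathbb E\,\mathcal L_{\rm chk}\le2n+1+4A+4nT\,\mathbb P(\mathcal G^c)+\frac NP(2\log n+C). \tag{12}
$$

*The term $A$.* Let $v$ have size $M$ and not be Rate-0. By Lemma 3(a), both $Z_v\le2^{-\Lambda/M}$ and $Z_v\le2M\phi_v$. Therefore

$$
q_v\le(MZ_v)^{2\gamma}\le M^{2\gamma}\,2^{-\gamma\Lambda/M}\,(2M\phi_v)^\gamma.
$$

Since $s\le C2^{\gamma s}$, summing level by level yields

$$
A\le C\sum_{s=0}^n2^{4\gamma s}\,2^{-\gamma\Lambda/2^s}\,S_{n-s}(\gamma). \tag{13}
$$

For each fixed $d>0$,

$$
\sum_{s\ge0}2^{-ds}\,2^{-\gamma\Lambda/2^s}\le C\Lambda^{-d}. \tag{14}
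$$

Indeed, with $x_s=\Lambda/2^s$ the summand is $\Lambda^{-d}x_s^d2^{-\gamma x_s}\le C\Lambda^{-d}\min\{x_s^d,1/x_s\}$, and these minima form two geometric series.

Apply Lemma 1(a), and then (14) with $d=a-4\gamma>0$. Since $\Lambda\le N/\Lambda$, we get

$$
A\le CN^a\Lambda^{4\gamma-a}\le C(N/\Lambda)^{a+4\gamma}\le C(N/\Lambda)^\sigma. \tag{15}
$$

*Remaining terms.* By Lemma 3(b) and (c),

$$
nT\,\mathbb P(\mathcal G^c)\le C\Lambda2^{-\gamma\Lambda}N^a\le C(N/\Lambda)^a.
$$

Also $(N/\Lambda)^\sigma\ge N^{1/3}$, which absorbs $2n+1$. Finally, if $N/P\ge N^{1/4}$, then $\log n\le\log\log(N/P)+2$. Otherwise $(N/P)\log n\le CN^{1/3}$. In both cases (12) implies (8). ∎

### Proof of Corollary 1

Fix $\beta\in(0,1/2)$ and set $\Lambda=N^\beta$. By [2], the fraction of leaves with $Z_v<2^{-N^\beta}$ tends to $I(W)$. For large $N$, every information leaf therefore has $X_v>\Lambda>n$.

This is the only property of the information set used in Lemma 3(a), in the second bound of Lemma 3(c), and in (12) and (15). Since $T\le N$, the term $nT\,\mathbb P(\mathcal G^c)$ tends to zero. The first bound in (15) has exponent $a-\beta(a-4\gamma)$, which tends to $a/2+2\gamma<\sigma/2$ as $\beta\to1/2$. Choose $\beta$ so that this exponent is below $\sigma/2$. Since $\sigma/2\ge1/3$, the proof ends as above. ∎

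### Proof of Theorem 2

Let $r=\lceil2\log\Lambda\rceil\le n$ and $Q=Q_{n-r}$. Since $\Lambda>n$, we can make $r$ as large as needed by choosing $N_0$. We compare both $T$ and $A$ with $Q$.

*Lower bound on $T$.* By Lemma 1(c), at least $Q/4$ nodes $u$ of level $r$ have $\phi_u\ge\eta$. For each of them, $\eta\le X_u\le\log(1/\eta)<2r$. Let $j$ be the least integer with $2^jX_u\ge2r$, and let $w=u1^j$. Then

$$
2r\le X_w<4r,\qquad j\le\log(4r/\eta).
$$

A 1-step doubles $X$, and a 0-step lowers it by an amount in $[0,1]$. By induction, a descendant reached from $w$ by $i$ ones and $\ell$ zeros, in any order, has $2^i(X_w-\ell)\le X\le2^iX_w$. Since $\ell\le r$,

$$
2^ir\le X<2^{i+2}r. \tag{16}
$$

Choose the integer $t$ with $2^{t+2}r\le\Lambda<2^{t+3}r$. Consider a descendant of $w$ at level $3$ that is reached from $w$ with exactly $t$ ones. By (16), its leftmost leaf has $X<\Lambda$ and its rightmost leaf has $X>\Lambda$. It is therefore mixed.

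There are $\binom{r-j-3}{t}$ such descendants. For large $r$,

$$
0\le2t\le r-2\log r-4\le r-j-3,
$$

so their number is at least $\binom{2t}t\ge4^t/(2t+1)\ge\Lambda^2/(64r^3)$. Different nodes $u$ have disjoint subtrees, and thus

$$
T\ge\frac{Q\Lambda^2}{256\,r^3}. \tag{17}
$$

Lemma 1(b) gives $Q\ge(3/2)^{n-r}Q_0$. Moreover, $\Lambda^2/r^3\ge2^{r-1}/r^3\ge(3/2)^r/C$ and $\log(3/2)>0.58$. Together with (17), these prove (10).

*Upper bound on $A$.* Split (13) at $s=r$. For $s\le r$, Lemma 1(d) gives $S_{n-s}(\gamma)\le CQ\,2^{(a+2\gamma)(r-s)}$. By (14) with $d=a-2\gamma$, these levels contribute at most

$$
CQ\,\Lambda^{2(a+2\gamma)}\Lambda^{-(a-2\gamma)}=CQ\,\Lambda^{a+6\gamma}.
$$

For $s>r$, Lemma 1(b) gives $S_{n-s}(\gamma)\le CQ\,(2/3)^{s-r}$. Since $2^{4\gamma}<3/2$, these levels contribute at most $CQ\Lambda^{8\gamma}\le CQ\Lambda^{a+6\gamma}$. By (17),

$$
A\le C\,T\,r^3\Lambda^{a+6\gamma-2}\le C\,T\Lambda^{\sigma-2}=C\,T\Lambda^{-1-1/\mu}. \tag{18}
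$$

The root is mixed because $T>0$, and its weight $q$ equals $1$ once $NZ(W)\ge1$. Hence $n\le A$. Lemma 3(c) gives $nT\,\mathbb P(\mathcal G^c)\le CT\Lambda^{-2}$. Substituting into (12) proves (9). For $P=N/2$, the last term of (9) is $O(\log n)=O(A)$, so it can be omitted.

*Time-out.* Fix $p_e$, and take $N>1/p_e$ so large that $\mathbb P(\mathcal G^c)\le p_e/2$. This is possible by Lemma 3(c). Let $Y$ be the sum of $s_v$ over the expanded nodes. Since $\mathbb E[Y\mathbf 1_{\mathcal G}]\le A$, Markov's inequality gives $\mathbb P(\mathcal G,\ Y>2A/p_e)\le p_e/2$.

By (7), with probability at least $1-p_e$ the decoder is correct and finishes within $2n+1+8A/p_e+B/P$ steps. Now (18), the bound $n\le A$, and Lemma 3(d) complete the proof. ∎

### Proof of Theorem 3

Represent each symbol by an erasure flag $e$ and a value bit $y$. Erased channel symbols have $e=1$ and $y=0$. A mixed node with input halves $(e',y')$ and $(e'',y'')$ sends to its children

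$$
v0:\ \big(e'\vee e'',\ \ y'\oplus y''\big),\qquad
v1:\ \big(e'\wedge e'',\ \ (1\oplus e'')y''\oplus e''(y'\oplus x')\big), \tag{19}
$$

where $x'$ is the word returned by $v0$. It returns $(x'\oplus x'',x'')$ as before. A Rate-0 node returns zero, and a Rate-1 node returns its value vector.

The flags at $v$ mark exactly the zeros of $\alpha^v$. On $\mathcal G$, no Rate-1 node has a flagged entry. By induction along the traversal, all unflagged values and all returned words are then correct. By Lemma 3(c), the error probability is at most $p_e$.

The flags in (19) do not depend on the values or on any returned word. Once the flags are fixed, every operation on values is linear over $\mathbb F_2$. Hence each node $u$ returns $D_uy$ on value vector $y$, where the $M_u\times M_u$ matrix $D_u$ depends only on the flags.

Let $m=\lfloor\frac12\log P\rfloor$ and $M=2^m$, so that $M^2\le P<4M^2$ and $M\le\sqrt N\le N/M$. Since $\Lambda<2n$, Lemma 3(b) shows that

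$$
J:=CN^{4\gamma}(N/M)^a
$$

bounds the number of mixed nodes of level at least $m$. It also bounds the number of mixed nodes in each subtree rooted at level $m$. We take $C\ge1$ here.

A circuit with $G$ gates and depth $D$ can be evaluated layer by layer in at most $G/P+D$ steps [19]. We apply this to three consecutive phases.

1. *Flags.* Compute the flags of all children of mixed nodes, one level at a time. This takes $B$ gates and depth at most $n$.
2. *Matrices.* For every mixed node $u$ of level $m$, run the recursion on each of the $M$ unit vectors. This gives the columns of $D_u$. One run has $O(mM)$ gates and depth $O(J)$. The runs do not depend on one another, so together they have $O(JmM^2)$ gates and depth $O(J)$.
3. *Values.* Run the recursion from the root on the received values. At each mixed node $u$ of level $m$, return $D_uy$, using $O(M^2)$ gates and depth $m+1$. This phase has $O(B+JM^2)$ gates and depth $O(nJ)$.

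The output is that of the recursion (19). Since $M^2\le P$, the total time is $O(B/P+nJ)$. From $N\le(N/M)^2$ we get

$$
nJ\le C(N/M)^{a+9\gamma}\le C(N/\sqrt P)^\sigma.
$$

Lemma 3(d) bounds $B$, and (11) follows. ∎

This decoder is charged for every Boolean operation, including the partial sums. Its matrices occupy $O(P(N/\sqrt P)^\sigma)$ bits, which is superlinear in $N$ for large $P$. For a non-systematic code, the message is read from the codeword by a fixed XOR network, which is not charged in [8] or here.

## IV. Numerical Values of the Bounds

The table evaluates the theorems with $\mu=4.714$ for BMS channels and $\mu=3.639$ for the BEC. It assumes $0<I(W)<1$. The entries are consequences of the proofs, and no simulation is involved.

| Channel | Code | $P$ | Bound (1) | This paper | Guarantee |
|---|---|---|---|---|---|
| BMS | fixed $p_e$ | $N/2$ | $O(N^{0.788})$ | $O(\mathcal L^*_{\rm SSC}/(\log N)^{1.21})$ | worst case |
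| BMS | $p_e=2^{-N^{0.25}}$ | $N/2$ | not covered | $O(N^{0.591})$ | expected |
| BMS | $p_e=2^{-N^{0.45}}$ | $N/2$ | not covered | $O(N^{0.434})$ | expected |
| BMS | fixed $R<I(W)$ | $N/2$ | not covered | $O(N^{0.394})$ | expected |
| BEC | fixed $p_e$ | $\lfloor\sqrt N\rfloor$ | $O(N^{0.726})$ | $O(N^{0.544})$ | worst case |
| BEC | fixed $p_e$ | $N/2$ | $O(N^{0.726})$ | $O(N^{0.363})$ | worst case |

By (10), SSC needs at least $N^{0.9-o(1)}$ steps in the third row and $\Omega(N^{0.58})$ steps in the last two, whatever the number of PEs. No sharper analysis of SSC could therefore give these bounds.

## V. Summary

The latency of SSC decoding can be beaten on the same polar codes. On every BMS channel, and for $\log(N/p_e)\le\sqrt N$, syndrome checks replace $N$ by $N/\log(N/p_e)$ in the first term of (1), in expectation. At a fixed rate below capacity, they halve its exponent. On the BEC with $p_e>1/N$, precomputed matrices replace $N$ by $N/\sqrt P$ in the worst case.

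For fixed $p_e$ on channels other than the BEC, the gain proved here is only polylogarithmic. Whether a polynomial gain is possible there remains open.

## Appendix: Proofs

### Proof of Lemma 1

Consider a node with parameter $z$, and let $\phi=z(1-z)$. By (2), each child has $\phi'\le2\phi$. One child also has $\phi'\le16\phi^2$. For $z\le1/2$ this is the better child, and for $z>1/2$ it is the worse child, by (4). The sum of $(\phi')^\delta$ over both children is therefore at most

$$
\sqrt2\,\phi^\delta+4\phi^{2\delta}\le1.45\,\phi^\delta+C\phi^2.
$$

The last inequality holds because either $4\phi^\delta\le0.03$, or $\phi$ is bounded below in terms of $\delta$. Thus

$$
S_k(\delta)\le1.45^k+C\sum_{i<k}1.45^{\,k-1-i}S_i(2). \tag{20}
$$

(a) We have $S_i(2)\le S_i(1)\le c_02^{ai}$ and $2^a\ge2^{3/5}>1.5$. The claim follows from (20).

(b) By (3), the children of a node with entropy $H$ have entropies $H\pm\Delta$, where $0\le\Delta\le H(1-H)\le1/4$. Their contribution to $Q_{k+1}$ is

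$$
2H(1-H)-2\Delta^2\ge\tfrac32H(1-H).
$$

Also $Q_0>0$, which proves the first claim. Next, $z^2\le H\le z$ implies

$$
\phi^2\le H(1-H)\le2\phi.
$$

Hence $S_i(2)\le Q_i\le(2/3)^{k-i}Q_k$ for $i\le k$, and $1.45^k\le Q_k/Q_0$. Now (20) gives $S_k(\delta)\le CQ_k$.

(c) Let $K$ be the number of depth-$k$ nodes with $\phi_v\ge\eta$. By (b),

$$
Q_k\le2S_k(1)\le2K+2\sqrt\eta\,S_k(1/2)\le2K+C\sqrt\eta\,Q_k.
$$

Choose $\eta$ with $C\sqrt\eta\le1/2$.

(d) Fix $u$ of depth $k$, and sum $\phi_v^\delta$ over its descendants of depth $k+j$. This sum is at most $C2^{aj}$, by (a) applied to $W_u$. It is also at most $4^j\phi_u^\delta$, because $\phi_v\le2^j\phi_u$. Since $\min\{x,y\}\le x^{1-\delta}y^\delta$, the sum is at most $C2^{(a+2\delta)j}\phi_u^{\delta^2}$. Sum over $u$ and apply (b) with $\delta^2$ in place of $\delta$. ∎

### Proof of Lemma 2

Put $U_k=-\log\min\{Z_{v_k},1-Z_{v_k}\}$, so that $\tau$ is the first time with $U_k\ge3n$. We may assume $U_0<3n$. By (4), $U_{k+1}\le2U_k$, and so $U_k\le6n$ for all $k\le\tau$. Also by (4), one child has $U\ge2U_k-2$ and the other has $U\ge U_k-1$.

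Let $\psi(u)=\log\max\{u-5,1\}$. If $U_k\ge8$, put $x=U_k-5\ge3$. Then

$$
\mathbb E[\psi(U_{k+1})\mid v_k]\ge\tfrac12\log\big((2x+3)(x-1)\big)\ge\tfrac12\log(2x^2)=\psi(U_k)+\tfrac12.
$$

If $U_k<8$, then $\psi(U_k)<2$, so the increment of $\psi$ is at least $-2$. Summing the increments up to $\min\{\tau,t\}$ gives, for every $t$,

$$
\log(6n)\ge\tfrac12\,\mathbb E\min\{\tau,t\}-\tfrac52\sum_{k\ge0}\mathbb P(U_k<8).
$$

The event $U_k<8$ implies $\phi_{v_k}>2^{-9}$. By (5), its probability is at most $2^9c_02^{(a-1)k}$, which is summable. Letting $t\to\infty$ proves the lemma. ∎

### Proof of Lemma 3

(a) By (4), every leaf below $v$ has parameter at least $Z_v^{M_v}$. If one of them carries information, then $Z_v^{M_v}<2^{-\Lambda}$. It follows that $1-Z_v\ge1-2^{-1/M_v}\ge1/(2M_v)$.

(b) By (4), every leaf below $v$ has parameter at most $M_vZ_v$. A mixed node has a frozen leaf, so $Z_v\ge2^{-\Lambda}/M_v$. Together with (a), this gives

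$$
\min\{Z_v,1-Z_v\}\ge2^{-\Lambda-n}\qquad\text{for every mixed }v. \tag{21}
$$

Hence $\phi_v\ge2^{-2\Lambda-1}$. Apply Lemma 1(a), with $\delta=\gamma$, to the channel at the root of the subtree. Generation $i$ then contains at most $C2^{2\gamma\Lambda}2^{ai}$ mixed nodes. Sum over $i\le j$.

(c) By (6), $\mathbb P(\mathcal G^c)$ is at most the sum of $Z_v$ over the information leaves, and this is at most $p_e$. Each such leaf has $Z_v<2^{-\Lambda}\le1/2$, so $Z_v\le2^{-(1-\gamma)\Lambda}(2\phi_v)^\gamma$. By Lemma 1(a) and $N<2^\Lambda$, the sum is also at most

$$
C2^{-(1-\gamma-a)\Lambda}\le C2^{-(1/\mu-\gamma)\Lambda}\le C2^{-3\gamma\Lambda}.
$$

(d) Here $\Lambda<2n$, so the minimum in (21) exceeds $N^{-3}$. All ancestors of a mixed node are mixed. The path of Lemma 2 can therefore visit mixed nodes only before time $\tau$. It visits $v$ with probability $M_v/N$, so $B\le N\,\mathbb E\tau\le N(2\log n+C)$. ∎
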